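\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{A Note on the Cost of Impurity in Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

How much of the quantum Hamming bound must a code give up in order to have a
prescribed reduced state $\sigma$ on $m$ of its qudits? For fixed $\sigma$,
fixed distance and growing length, we show that it loses at least the factor
$q^m\|\sigma\|$. For single error-correcting codes with $q$ a prime power, this
factor is asymptotically exact. Among these codes, the impure ones approach the
Hamming bound itself, and the largest degenerate ones approach exactly the
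fraction $1-1/q$ of it.

\section{Bounds on Impure Codes}\label{sec:bounds}

Let $q\ge2$ and $Q=q^2$. A $K$-dimensional subspace of $(\C^q)^{\otimes n}$ with
projector $P$ corrects $t$ errors if $PEP=c(E)P$, with $c(E)$ a scalar, for
every operator $E$ acting on at most $2t$ qudits~\cite{knill97}. We then call it
an $((n,K,2t+1))_q$ code. It need not be a stabilizer code. The number of Weyl
(generalized Pauli) operators of weight at most $t$ is
\[
V_t(n)=\sum_{i=0}^t\binom ni(Q-1)^i,
\]
and these operators index the Knill--Laflamme matrix $G=(c(E^\dagger E'))$. The
code is \emph{impure} if $G\neq I$ and \emph{degenerate} if $G$ is singular. The
two notions agree for stabilizer codes, but an impure code in general need not
be degenerate~\cite{cao22}. The \emph{density} of the code is
$\delta=KV_t(n)/q^n$.

After partial results in~\cite{gottesman97,ashikhmin99,aly07,li10}, Zhang and
Chen~\cite{zhang26a,zhang26b} showed that the density is at most one. A
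strengthening in terms of $n$, $q$ and the distance is proved
in~\cite{grishin26}.

\begin{theorem}[Quantum Hamming Bound]\label{th:hamming}
An $((n,K,2t+1))_q$ code with $K>1$ satisfies $K\le q^n/V_t(n)$.
\end{theorem}

Aly~\cite{aly07} asked for impure codes that meet or beat this bound.
Theorem~\ref{th:hamming} excludes beating it, but does not tell how near such
codes can come. For binary stabilizer codes, Nemec and
Tansuwannont~\cite{nemec23} found a gap of a factor of about two.

\begin{theorem}[Nemec--Tansuwannont Bound]\label{th:nt}
For fixed $t$ and large $n$, an impure $((n,K,2t+1))_2$ stabilizer code satisfies
$K\le 2^{n-1}/V_t(n-2t)$.
\end{theorem}

They asked whether nonadditive codes obey a similar bound, and whether impurity
or degeneracy would be the right hypothesis. For nonadditive codes the numbers
$c(E)$ can vary continuously, as the short codes in~\cite{du24} show, so we ask
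a quantitative question. The \emph{marginal} of a code on a set $S$ of qudits is
$\rho_S=\Tr_{S^c}P/K$. A code is impure exactly when some marginal on at most
$2t$ qudits is not maximally mixed. How large can a code with a prescribed
marginal be?

In Section~\ref{sec:upper} we prove, for all $q$ and $t$, that
\[
K\le\frac{q^{n-|S|}}{\|\rho_S\|\,V_t(n-|S|)}
\]
once $n-|S|$ exceeds a threshold depending only on $q$ and $t$. Here $\|\cdot\|$
is the operator norm. In Section~\ref{sec:lower} we construct matching codes for
$t=1$, prime powers $q$ and every fixed marginal. If $q\ge3$, then for
infinitely many lengths they meet the bound up to an additive constant in
$V_1(n-|S|)$. For $t=1$ and $q$ a prime power we obtain the following limits.
\begin{center}
\begin{tabular}{l|c}
class of codes & largest density as $n\to\infty$\\ \hline
fixed marginal $\sigma$ on $m$ qudits & $1/(q^m\|\sigma\|)$\\
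impure & $1$\\
degenerate & $1-1/q$
\end{tabular}
\end{center}
By comparison, impure stabilizer codes in characteristic $p$ have density at
most $1/p+o(1)$. For $t=1$, then, the factor two in Theorem~\ref{th:nt} persists
asymptotically for degenerate nonadditive codes and disappears for impure ones.
We make no claim of sharpness for $t\ge2$.

\section{A Hamming Bound with a Marginal Holds for Long Codes}\label{sec:upper}

If the errors outside $S$ move the code to mutually orthogonal subspaces, the
bound is a weighted dimension count, like the counts
in~\cite{gottesman97,nemec23}. In general the code may be impure outside $S$ as
well, and projecting $S$ onto a vector need not leave an error-correcting code.
We handle this with a matrix form of the argument
in~\cite{ashikhmin99,aly07,li10}, which uses the square of the Lloyd polynomial.
For length $n'$ this polynomial is
\[
\Lambda(x)=\sum_{j=0}^t\sum_{s=0}^j(-1)^s(Q-1)^{j-s}\binom xs\binom{n'-x}{j-s}.
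\]
Let $\mathcal E$ be the set of Weyl operators of weight at most $t$ on $n'$
qudits; in this section Weyl operators are labelled by $(\Z_q^2)^{n'}$. The
usual character sum for Krawtchouk polynomials gives
\begin{equation}\label{eq:lloyd}
\sum_{E\in\mathcal E}E^\dagger FE=\Lambda(\wt F)\,F
\end{equation}
for every Weyl operator $F$. Let $J_F$ be the number of pairs
$(E,E')\in\mathcal E^2$ with $E^\dagger E'$ proportional to $F$. It is zero when
$\wt F>2t$.

\begin{theorem}[Hamming Bound with a Marginal]\label{th:upper}
Let $q\ge2$, $t\ge1$ and $n_0=576\,t^2Q(4tQ)^{2t}$. For every
$((n,K,2t+1))_q$ code and every set $S$ of $m\le n-n_0$ qudits,
\begin{equation}\label{eq:upper}
K\le\frac{q^{n-m}}{\|\rho_S\|\,V_t(n-m)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the code, and put $n'=n-m$, $V=V_t(n')$ and
$z=K\|\rho_S\|$. We assume $zV\ge q^{n'}$ and show that equality holds.

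Let $\varphi$ be a unit eigenvector for the largest eigenvalue of $\rho_S$, and
let $R$ be the restriction of $\bra\varphi\otimes I$ to $\mathcal C$. This is a
contraction into $(\C^q)^{\otimes n'}$ with $\Tr RR^\dagger=z$. Hence
$\zeta=RR^\dagger/z$ is a density matrix with $\zeta\le I/z\le Vq^{-n'}I$. For
Weyl operators $F$ and $E,E'\in\mathcal E$, all acting outside $S$, put
\[
a_F=\Tr(\zeta F),\qquad H_{E,E'}=\Tr(\zeta E^\dagger E'),\qquad
G_{E,E'}=c(E^\dagger E').
\]
Both $G$ and $H$ are positive semidefinite $V\times V$ matrices with unit
diagonal.

Define $M$ on $\C^{\mathcal E}\otimes\mathcal C$ by
$M(\ket E\otimes\psi)=ER\psi$. It is the map $\ket E\otimes\psi\mapsto E\psi$,
whose Gram operator is $G\otimes I$, followed by a contraction. Therefore
\begin{equation}\label{eq:gram}
M^\dagger M\le G\otimes I,\qquad \Tr_{\mathcal C}M^\dagger M=zH.
\end{equation}
It follows that $\ker G\subseteq\ker H$ and $M(G^+\otimes I)M^\dagger\le I$,
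where $G^+$ is the pseudoinverse. Taking the trace gives
$\Tr(G^+H)\le q^{n'}/z\le V$.

We now use Lemmas~\ref{lem:norm}, \ref{lem:matrix} and~\ref{lem:balls}, which
follow this proof. The first gives $\|H\|\le\eta$, where
$\eta=q\sqrt{n'}(4tQ)^t$. The second then gives
\begin{equation}\label{eq:one}
\Tr(GH)\le V+6\eta\Tr(H-I)^2=V+6\eta\sum_{1\le\wt F\le2t}J_F|a_F|^2.
\end{equation}

For a bound in the other direction, let
$T=MM^\dagger=z\sum_{E\in\mathcal E}E\zeta E^\dagger$. By~\eqref{eq:gram} we
have $\Tr T^2=\Tr(M^\dagger M)^2\le z\Tr(GH)$, and by~\eqref{eq:lloyd} we have
$\Tr(FT)=z\Lambda(\wt F)a_F$. Parseval's identity and $\Lambda(0)=V$ yield
\begin{equation}\label{eq:two}
\Tr(GH)\ge\frac z{q^{n'}}\sum_F\Lambda(\wt F)^2|a_F|^2
\ge\frac{zV^2}{q^{n'}}+\sum_{1\le\wt F\le2t}\frac{\Lambda(\wt F)^2}{V}|a_F|^2.
\end{equation}
The hypothesis $n'\ge n_0$ says that $n'\ge24t\eta$, and it implies
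$n'\ge16t^2$. By Lemma~\ref{lem:balls}, $\Lambda(\wt F)^2/V>V/2\ge6\eta J_F$ for
$1\le\wt F\le2t$. Comparing~\eqref{eq:one} with~\eqref{eq:two}, we find that
$zV=q^{n'}$ and that $a_F=0$ for all these $F$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $V=V_t(n')$, and let $\zeta\le Vq^{-n'}I$ be a density matrix on $n'$
qudits. The matrix $H=(\Tr\zeta E^\dagger E')_{E,E'\in\mathcal E}$ satisfies
$\|H\|\le q\sqrt{n'}(4tQ)^t$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector, $A=\sum_Ex_EE$ and $k=2t$. The normalized trace of
$E_1^\dagger E_2\cdots E_{2k-1}^\dagger E_{2k}$ has modulus one if the
alternating sum of the labels is zero, and vanishes otherwise. Hence
\[
q^{-n'}\Tr(A^\dagger A)^k\le\mathbb E|f|^{2k},\qquad f=\sum_E|x_E|\chi_E,
\]
where $\chi_E$ is the character of $(\Z_q^2)^{n'}$ with the same label as $E$.

The hypercontractive inequality~\cite[Theorem~10.21]{odonnell14} implies that a
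function of degree at most $t$ on a product of uniform $Q$-point spaces
satisfies $\|f\|_{2k}^2\le((2k-1)Q)^t\|f\|_2^2$. (For complex $f$, add the
inequalities for its real and imaginary parts.) Here $\|f\|_2=1$, so Jensen's
inequality gives
\[
x^\dagger Hx=\Tr(\zeta A^\dagger A)\le\big(\Tr\zeta(A^\dagger A)^k\big)^{1/k}
\le V^{1/k}(2kQ)^t.
\]
Finally, $V\le(Qn')^t$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $G$ and $H$ be positive semidefinite $V\times V$ matrices of trace $V$ with
$\ker G\subseteq\ker H$, $\Tr(G^+H)\le V$ and $\|H\|\le\eta$. Then
\[
\Tr(GH)\le V+6\eta\Tr(H-I)^2.
\]
\end{lemma}

\begin{proof}
Work in an orthonormal eigenbasis of $G$, and note that $\eta\ge1$. For
corresponding diagonal entries $g$ of $G$ and $h$ of $H$, put
\[
u=g-1,\qquad v=h-1,\qquad \Delta=h/g+g-h-1.
\]
If $g=0$ then $h=0$, and we read $h/g$ as zero. Summing over the diagonal gives
$\sum\Delta\le0$, $\sum uv=\Tr(GH)-V$ and $\sum v^2\le\Tr(H-I)^2$. So it is
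enough to prove
\begin{equation}\label{eq:scalar}
uv\le4\eta\Delta+6\eta v^2.
\end{equation}
Since $h/g+g\ge2\sqrt h$, we have $\Delta\ge-(\sqrt h-1)^2\ge-v^2$. This
proves~\eqref{eq:scalar} when $uv\le2v^2$.

Otherwise $u$ and $v$ have the same sign and $|u|>2|v|$. Then $g>0$ and
$\Delta=u(u-v)/g\ge u^2/(2g)$. If $g\le2$, this is at least $uv/2$. If $g>2$, it
is at least $u/4\ge uv/(4\eta)$. In both cases~\eqref{eq:scalar} holds.
\end{proof}

\begin{lemma}\label{lem:balls}
If $V=V_t(n')$ and $1\le\wt F\le2t$, then $J_F\le2tV/n'$ and
$\Lambda(\wt F)\ge(1-4t^2/n')V$.
\end{lemma}

\begin{proof}
By symmetry, at most $tV/n'$ members of $\mathcal E$ act on a given qudit. In a
pair counted by $J_F$, each member determines the other, and at least one acts
on the first qudit in the support of $F$. This bounds $J_F$. At most $2t^2V/n'$
members of $\mathcal E$ meet the support of $F$. Each of them contributes a
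phase to $\Lambda(\wt F)$ in~\eqref{eq:lloyd}, and every other member
contributes $1$.
\end{proof}

Taking $S$ empty in the proof of Theorem~\ref{th:upper} shows that a code of
length at least $n_0$ and density one is pure. So long impure codes can at best
approach the Hamming bound. An impure stabilizer code over a field of
characteristic $p$ lies in an eigenspace of a nontrivial Weyl operator on some
set $S$ of $2t$ qudits, which forces $\|\rho_S\|\ge p/q^{2t}$. For large $n$,
\eqref{eq:upper} then gives $K\le q^n/(pV_t(n-2t))$. For $q=2$ this is
Theorem~\ref{th:nt}, although our length threshold is much larger than the one
in~\cite{nemec23}.

\section{Maximal Dimension of Single Error-correcting Codes}\label{sec:lower}

In this section $t=1$, $q$ is a prime power, Weyl operators are taken over
$\F_q$, and $V(n)=1+(Q-1)n$. Let $\sigma$ be a density matrix on the set $S$ of
the first $m\ge1$ qudits, and put $\tilde\sigma=\sigma\otimes I/q^{n-m}$. A
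\emph{$\sigma$-code} is a subspace whose projector satisfies
\begin{equation}\label{eq:sigma}
PEP=\Tr(\tilde\sigma E)P
\end{equation}
for every Weyl operator $E$ that has weight at most two or is supported in $S$.
Such a code corrects one error and has $\rho_S=\sigma$.

For $r\ge2$ put $\ell_r=(Q^r-1)/(Q-1)$ and $L_r=q^{\ell_r}/Q^r$. We use the
quantum Hamming codes, which are pure $((\ell_r,L_r,3))_q$ stabilizer
codes~\cite{bierbrauer00,li13}. The syndrome spaces of such a code split the
whole space into $Q^r$ orthogonal pure codes with the same parameters.

\begin{theorem}[Codes with a Prescribed Marginal]\label{th:lower}
Let $q$ be a prime power and $\sigma$ a density matrix on $m$ qudits. Choose a
power $b$ of $q$ such that the nonzero eigenvalues of $\sigma$ are at least
$1/b$, and put $N=2q^mb^2$. There are $\sigma$-codes of length $n$ with
\[
K\ge\frac{q^{n-m}}{\|\sigma\|\,\big(V(n-m)+w\big)}
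\]
in each of the following cases.
\begin{enumerate}
\item[i)] $q\ge3$ and $w=Q^s$, where $s\ge2$ is least with $Q^s\ge N$, for
$n=m+Q^s\ell_r$ and all large $r$;
\item[ii)] $w=O(\log n)$, for infinitely many $n$;
\item[iii)] $w=O(n(\log\log n)^2/\log n)$, for all large $n$.
\end{enumerate}
The lengths and the implied constants depend only on $q$, $m$ and $b$.
\end{theorem}

By part iii) and Theorem~\ref{th:upper}, the largest density of an
$((n,K,3))_q$ code with marginal $\sigma$ tends to $1/(q^m\|\sigma\|)$. The next
three subsections prove Theorem~\ref{th:lower}.

\subsection{Subspaces with a Common Marginal}

At most $L/\|\sigma\|$ orthonormal vectors in $\C^{q^m}\otimes\C^L$ can have
marginal $\sigma$; this bound is known from deterministic dense
coding~\cite{wu06}. We need to come within a constant of it, and to group the
vectors into boundedly many subspaces. The overlapping pieces used below are in
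the spirit of the spectral tetris construction of frames~\cite{casazza11}.

\begin{lemma}\label{lem:split}
Let $D=q^m$, and let $L$ be a multiple of $Db$. There are mutually orthogonal
subspaces $U_1,\dots,U_N$ of $\C^D\otimes\C^L$, of total dimension at least
$(L-N)/\|\sigma\|$, whose projectors satisfy
$P_j(E\otimes I)P_j=\Tr(\sigma E)P_j$ for every operator $E$ on $\C^D$.
\end{lemma}

\begin{proof}
Write $\sigma=\sum_a\lambda_a\ket a\bra a$, with $a$ running over a subset of
$\Z_D$ and all $\lambda_a\ge1/b$. Put $M=L/(Db)$ and
$c_0=\lceil M/(b\|\sigma\|)\rceil-1$. For $0\le c\le c_0$ let
$x_a(c)=\lfloor cb\lambda_a\rfloor$, which lies in $\{0,\dots,M-1\}$.

The numbers $cb\lambda_a-x_a(c)$ lie in $[0,1)$, and their sum over $a$ is an
integer. By Horn's theorem~\cite{horn54}, any such list is the diagonal of an
orthogonal projector. Choose such a projector $\Theta_c$ on the span of the
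vectors $\ket{a,x_a(c)}$ in $\C^D\otimes\C^M$, and put
\[
\Pi_c=\Theta_c+\sum_a\sum_{x<x_a(c)}\ket{a,x}\bra{a,x}.
\]
This is a projector with $\Tr\Pi_c(\ket a\bra a\otimes I)=cb\lambda_a$. Since
$x_a(c+1)>x_a(c)$, we have $\Pi_c\le\Pi_{c+1}$. Thus the operators
$B_c=\Pi_{c+1}-\Pi_c$, $0\le c<c_0$, are mutually orthogonal projectors of rank
$b$. The range of $B_c$ involves only those $\ket{a,x}$ with
$x_a(c)\le x\le x_a(c+1)$.

Choose an orthonormal basis $\beta_{c,v}$, $1\le v\le b^2$, of
$(\operatorname{ran}B_c)\otimes\C^b$ consisting of maximally entangled vectors.
Each has marginal $B_c/b$. Therefore
\[
\beta_{c,v}=\sum_a\ket a\otimes y_{c,v,a},\qquad
y_{c,v,a}\in\C^M\otimes\C^b,\qquad \|y_{c,v,a}\|^2=\lambda_a.
\]
Moreover $y_{c,v,a}\perp y_{c',v,a}$ when $|c-c'|\ge2$, because the two ranges
of $x$ are disjoint. Identify $\C^L$ with $\C^M\otimes\C^b\otimes\C^D$, and for
$u\in\Z_D$ set
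\[
\phi_{c,u,v}=\sum_a\ket a\otimes y_{c,v,a}\otimes\ket{a+u}.
\]
These vectors are orthonormal, and there are
$c_0Db^2\ge L/\|\sigma\|-Db^2\ge(L-N)/\|\sigma\|$ of them. Also,
\[
\bra{\phi_{c,u,v}}E\otimes I\ket{\phi_{c',u,v}}
=\sum_a\bra aE\ket a\,\langle y_{c,v,a}|y_{c',v,a}\rangle,
\]
which equals $\Tr(\sigma E)$ if $c=c'$ and vanishes if $|c-c'|\ge2$. Fixing $u$,
$v$ and the parity of $c$, and taking spans, gives the $N=2Db^2$ subspaces.
\end{proof}

\subsection{Nonbinary Codes with Bounded Loss}

We give each $U_j$ a syndrome of its own, chosen among syndromes that no single
error produces. The array of qudits follows the product construction of
classical perfect codes~\cite{mollard86}. It is arranged so that each row
carries a virtual qudit in place of a classical parity symbol.

\begin{proof}[Proof of Theorem~\ref{th:lower}, part i)]
Index the $n'=Q^s\ell_r$ qudits outside $S$ by pairs $(i,h)$ with
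$1\le i\le\ell_r$ and $h\in\F_Q^s$. Let $\chi$ be a nontrivial additive
character of $\F_q$, and let $\langle\,,\rangle$ be a nondegenerate alternating
$\F_q$-bilinear form on $\F_Q$. As $q\ge3$, we can choose
$\mu_0\in\F_q\setminus\{0,1\}$. Put $\mu_h=1$ for $h\ne0$. Label the Weyl
operators on qudit $(i,h)$ linearly by $e\in\F_Q$ so that
\[
W_{i,h}(e)W_{i,h}(e')=\chi(\mu_h\langle e,e'\rangle)\,W_{i,h}(e')W_{i,h}(e).
\]
For $h=0$ this is the usual labelling composed with a linear map of determinant
$\mu_0$. For $\alpha\in\F_Q$ and $u\in\F_Q^s$ define
\[
X_i(\alpha)=\prod_hW_{i,h}(\alpha),\qquad Y(u)=\prod_{i,h}W_{i,h}(u\cdot h).
\]
A polynomial of degree at most two in $2s\ge4$ variables sums to zero over
$\F_q^{2s}$, because each monomial omits a variable. Hence
\begin{equation}\label{eq:form}
\sum_h\mu_h\langle\alpha+u\cdot h,\ \alpha'+u'\cdot h\rangle
=(\mu_0-1)\langle\alpha,\alpha'\rangle.
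\end{equation}

By~\eqref{eq:form}, the $X_i(\alpha)$ span $\ell_r$ commuting copies of the
$q\times q$ matrix algebra. So the space outside $S$ factors as
$(\C^q)^{\otimes\ell_r}\otimes\Gamma$, where $X_i(\alpha)$ acts on the $i$th
virtual qudit and is traceless for $\alpha\ne0$. Also by~\eqref{eq:form}, the
$Y(u)$ commute with each other and act only on $\Gamma$. After a choice of
phases they form a representation of the additive group $\F_Q^s$, and they are
traceless for $u\ne0$. Thus $\Gamma$ splits into $Q^s$ joint eigenspaces
$\Gamma_j$, each of dimension $q^{n'-\ell_r}/Q^s$.

Identify $\C^{L_r}$ with a quantum Hamming code on the virtual qudits. Take the
$U_j$ from Lemma~\ref{lem:split} with $L=L_r$, and put
\[
\mathcal C=\bigoplus_{j=1}^NU_j\otimes\Gamma_j.
\]
For errors supported in $S$, \eqref{eq:sigma} follows from Lemma~\ref{lem:split}
and the orthogonality of the $\Gamma_j$. It remains to show that
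$P(E_S\otimes E)P=0$ when $E_S\otimes E$ is a Weyl operator of weight at most
two and $E=\prod W_{i,h}(e_{i,h})\ne I$. Put
\[
\bar E=\prod_iX_i(\alpha_i),\qquad \alpha_i=(\mu_0-1)^{-1}\sum_h\mu_he_{i,h}.
\]
The operators $E$ and $\bar E$ have the same commutation phases with every
$X_i(\alpha)$. Hence $E=\bar E\otimes E_\Gamma$ for some $E_\Gamma$ on $\Gamma$.

If $\bar E\ne I$, it has weight one or two on the virtual qudits, and its
compression to the pure Hamming code is zero. If $\bar E=I$, then $E$ acts on
two qudits $(i,h)$ and $(i,h')$ with
$\mu_he_{i,h}=-\mu_{h'}e_{i,h'}\ne0$, and so $E_S=I$. The commutation phase of
$E$ with $Y(u)$ is $\chi(\mu_h\langle e_{i,h},u\cdot(h-h')\rangle)$, which
differs from $1$ for some $u$. Thus $E_\Gamma\Gamma_j\perp\Gamma_j$ for every
$j$. The terms between different summands of $\mathcal C$ vanish because the
$U_j$ are orthogonal. So $\mathcal C$ is a $\sigma$-code, and
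\[
K\ge\frac{L_r-N}{\|\sigma\|}\cdot\frac{q^{n'-\ell_r}}{Q^s}
=\Big(1-\frac N{L_r}\Big)\frac{q^{n'}}{\|\sigma\|Q^{r+s}}
\ge\frac{q^{n'}}{\|\sigma\|(Q^{r+s}+1)}
\]
once $r$ is so large that $L_r\ge N(Q^{r+s}+1)$. Finally,
$Q^{r+s}+1=V(n')+Q^s$.
\end{proof}

For $q=2$ the construction remains valid if we put $\mu_0=0$ and delete the
qubits with $h=0$, though the loss is no longer bounded. As an example, take
$s=2$ and $r=3$. With $\omega=e^{2\pi i/3}$, the six vectors
\[
\big(\ket0\ket{0,u}+\omega^j\ket0\ket{1,u}+\omega^{2j}\ket1\ket{0,u+1}\big)/\sqrt3,
\qquad j\in\Z_3,\ u\in\Z_2,
\]
are orthonormal and have marginal $\operatorname{diag}(2/3,1/3)$. Tensored with
$\C^{2^{13}}$, they give six subspaces of $\C^2\otimes\C^{L_3}$ that can serve
as the $U_j$. The result is an impure $((316,\,3\cdot2^{304},\,3))_2$ code. Its
density is $2847/4096>0.69$, and it violates the inequality of
Theorem~\ref{th:nt}.

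\subsection{Binary Codes and Codes of Every Large Length}

The next lemma is the generalized concatenation of Grassl, Shor, Smith, Smolin
and Zeng~\cite{grassl09}, with one impure block. Enlarging the outer alphabet to
a nearby prime is a device from~\cite{kabatyanskii88}, and it is used
in~\cite{grassl09} to obtain dense pure codes.

\begin{lemma}\label{lem:concat}
Let $A$ be a prime power and $g\le(A^r-1)/(A-1)$. Divide the qudits into $g$
blocks, the first containing $S$. Take at most $A$ mutually orthogonal
$\sigma$-codes on the first block, and at most $A$ mutually orthogonal pure
single error-correcting codes on each other block. If the codes on block $i$
have total dimension $d_i$, then there is a $\sigma$-code of dimension at least
$A^{-r}d_1\cdots d_g$.
\end{lemma}

\begin{proof}
Label the codes on block $i$ as $\mathcal C_i(x)$, $x\in\F_A$, adding zero
spaces if needed. The cosets of a shortened classical Hamming code divide
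$\F_A^g$ into at most $A^r$ codes of distance at least three. For one of these
cosets, the sum of the spaces
$\mathcal C_1(x_1)\otimes\dots\otimes\mathcal C_g(x_g)$ over its words $x$ has
the stated dimension. Each error in~\eqref{eq:sigma} touches at most two blocks.
Distinct words of the coset differ in some untouched block, so the cross terms
vanish. The diagonal terms factor over the blocks and give~\eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, parts ii) and iii)]
Fix $s_0$ with $Q^{s_0}\ge N$. For large $s$ put $k=s-s_0$, and let the first
block consist of $S$ and $\ell_k$ further qudits. Apply Lemma~\ref{lem:split}
to $S$ and each of the $Q^k$ syndrome spaces of the Hamming code on these
qudits. The syndrome spaces are pure codes, so we get $NQ^k\le Q^s$ orthogonal
$\sigma$-codes of total dimension at least $(1-N/L_k)q^{\ell_k}/\|\sigma\|$.
Every other block will have length $\ell_s$ or $\ell_{s-1}$ and will be split
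into its syndrome spaces. For $A\ge Q^s$, Lemma~\ref{lem:concat} gives
\begin{equation}\label{eq:concat}
K\ge\Big(1-\frac N{L_k}\Big)\frac{q^{n-m}}{\|\sigma\|A^r}.
\end{equation}
Note that $\log L_k\ge cQ^s$ for large $s$, with a constant $c>0$.

For ii), take $A=Q^s$ and the largest $r$ with $A^r\le L_k$. Use
$g=(A^r-1)/(A-1)$ blocks, all but the first of length $\ell_s$. Then
$V(n-m)\ge(g-1)(A-1)=A^r-A$, and therefore
\[
A^r/(1-N/L_k)\le A^r+2N\le V(n-m)+A+2N.
\]
Since $n\ge A^{r-1}>L_k/A^2$, we have $A=O(\log n)$.

For iii), given $n$, choose $s$ with $(\log n)^6\le Q^s<Q(\log n)^6$. The
numbers $\ell_{s-1}$ and $\ell_s=Q\ell_{s-1}+1$ are coprime. So for large $n$ we
can write $n-m-\ell_k=y\ell_s+y'\ell_{s-1}$ with $y\ge0$ and $0\le y'<\ell_s$.
The number of blocks $g=1+y+y'$ satisfies $gQ^s=(Q-1)n(1+O(Q^{-s}))$. Put
\[
j=\lfloor\log g/\log Q^s\rfloor,\qquad x=g^{1/j}.
\]
Then $j$ is of order $\log n/\log\log n$, and $Q^s\le x\le Q^{s+s/j}$. For large
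$x$ there is a prime $A$ in $[x,x+x^{2/3}]$, see~\cite{baker01}. With $r=j+1$ we
have $g\le A^{r-1}$, so Lemma~\ref{lem:concat} applies, and
\[
A^r\le gQ^s\,Q^{s/j}(1+x^{-1/3})^{j+1}
=(Q-1)n\Big(1+O\Big(\frac{(\log\log n)^2}{\log n}\Big)\Big).
\]
As $N/L_k=O(1/n)$, the claim follows from~\eqref{eq:concat}.
\end{proof}

\subsection{Maximal Dimension of Impure Codes}

For distance three the Hamming bound is $q^n/((q^2-1)n+1)$.

\begin{theorem}[Impure Codes]\label{th:impure}
For every prime power $q$, the largest density of an impure $((n,K,3))_q$ code
tends to $1$ as $n\to\infty$. For infinitely many $n$ there are such codes with
\[
K\ge\frac{q^n}{(q^2-1)n+q^6}\quad\text{if }q\ge3,\qquad
K\ge\frac{2^n}{3n+O(\log n)}\quad\text{if }q=2.
\]
\end{theorem}

\begin{proof}
Take $m=1$. Let $\sigma$ have two eigenvalues $(1\pm n^{-2})/q$, with all others
equal to $1/q$. Every $\sigma$-code is impure. We can use $b=q^2$ for all
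$n\ge2$, so Theorem~\ref{th:lower} applies uniformly in $n$. Part iii) and
Theorem~\ref{th:hamming} give the limit, and part ii) gives the binary estimate.
In part i) we have $N=2q^5$ and $s=3$, and
$(1+n^{-2})(V(n-1)+q^6)\le(Q-1)n+q^6$ for large $n$.
\end{proof}

These codes are nondegenerate, since $\sigma$ is invertible. In particular they
are not equivalent to stabilizer codes. We do not know whether the logarithm can
be removed for $q=2$.

\subsection{Maximal Dimension of Degenerate Codes}

A degenerate code is annihilated by a sum of one-qudit operators. This sum may
involve all $n$ qudits, so we must localize it before Theorem~\ref{th:upper} can
be used.

\begin{theorem}[Degenerate Codes]\label{th:degenerate}
Fix a prime power $q$. Every degenerate $((n,K,3))_q$ code has density at most
$1-1/q+O(1/n)$, and the largest density of such a code tends to $1-1/q$.
\end{theorem}

\begin{proof}
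For the lower bound use Theorem~\ref{th:lower}~iii) with $m=1$ and
$\sigma=(I-\ket0\bra0)/(q-1)$. The operator $\ket0\bra0$ on the first qudit
annihilates the code, so $G$ is singular.

For the upper bound we may assume that $n$ is large and that the code
$\mathcal C$ has density at least $1/2$. Let $\mathcal N$ be the space of
operators
\begin{equation}\label{eq:local}
A=aI+A_1+\dots+A_n,\qquad A_i\text{ traceless and acting on qudit }i,
\end{equation}
that annihilate $\mathcal C$. Its dimension $\nu\ge1$ is the nullity of $G$. If
$A_i\ne0$, there are orthogonal vectors $u,v$ of qudit $i$ with
$\bra uA_i\ket v\ne0$. Then $\bra uA\ket v$ is a nonzero scalar on the other
qudits, so $A$ annihilates no nonzero vector $\psi\otimes v$. For every subspace
$U$ of the other qudits this gives
\begin{equation}\label{eq:kernel}
\dim\big(\ker A\cap(U\otimes\C^q)\big)\le(q-1)\dim U.
\end{equation}

Let $\mathcal N_i$ consist of the members of $\mathcal N$ supported on the first
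$i$ qudits. We have $\mathcal N_0=0$, and each step raises the dimension by at
most $Q-1$. So at least $\nu/(Q-1)$ steps are strict. At each strict step
apply~\eqref{eq:kernel} on the first $i$ qudits, with $U$ the common kernel of
$\mathcal N_{i-1}$. This yields $K\le(1-1/q)^{\nu/(Q-1)}q^n$. Since
$K\ge q^n/(2V(n))$, it follows that $\nu=O(\log n)$.

Now fix a nonzero $A\in\mathcal N$. Let $S=\{i:A_i\ne0\}$, $m=|S|\ge1$ and
$\kappa=q^{-n}\dim\ker A$. On every qudit some nonzero traceless operator
commutes with $A$: take $A_i$ for $i\in S$, and any such operator otherwise.
These $n$ operators map $\mathcal C$ into $\ker A$. The form $G$ has rank at
least $n-\nu$ on their span, so their images of $\mathcal C$ span at least
$(n-\nu)K$ dimensions. Hence
\[
\kappa\ge\frac{n-\nu}{2V(n)}\ge\frac1{4Q}.
\]
By Lemma~\ref{lem:lo} in the Appendix, $m$ is bounded in terms of $q$. The
marginal $\rho_S$ has rank at most $\kappa q^m$, and $\kappa\le1-1/q$
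by~\eqref{eq:kernel}. Theorem~\ref{th:upper} now gives
$K\le(1-1/q)q^n/V(n-m)$, which proves the claim.
\end{proof}

\newpage
\section{Appendix}

\section*{The Kernel of a Sum of One-qudit Operators}

The operators in the following lemma need not be diagonalizable.

\begin{lemma}\label{lem:lo}
If $A$ has the form~\eqref{eq:local} with exactly $m\ge1$ nonzero terms $A_i$,
then $q^{-n}\dim\ker A\le C/\sqrt m$, where $C$ depends only on $q$.
\end{lemma}

\begin{proof}
Erd\H{o}s~\cite{erdos45} showed that a sum of $k$ nonzero real numbers with
independent uniform signs takes any given value with probability at most
$2^{-k}\binom k{\lfloor k/2\rfloor}=O((k+1)^{-1/2})$. Projection to a generic
line gives the same for complex numbers. Consider independent random variables,
each uniform on a list of $q$ complex numbers, at least $m/2$ of which are
nonconstant. With probability $2/q$, a nonconstant variable is a fair choice
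between two fixed distinct entries of its list. Conditioning on these events and
averaging the bound over the resulting binomial $k$, we see that the sum takes
any given value with probability $O(\sqrt{q/m})$.

Suppose that at least $m/2$ of the $A_i$ have two distinct eigenvalues. Put
every $A_i$ in triangular form. Then $A$ is triangular, and a uniformly chosen
diagonal entry is $a$ plus a sum of the kind just considered. The nullity of $A$
is at most the number of zero diagonal entries, so the claim follows.

Otherwise at least $m/2$ of the $A_i$ are nonzero and nilpotent, since they are
traceless. Let $A'$ be their sum. Putting the remaining terms in triangular form
makes $A$ block triangular, with diagonal blocks $A'+cI$ that are invertible for
$c\ne0$. It therefore suffices to treat $A'$. By the Jordan form, each summand
of $A'$ is the raising operator of a representation of $\mathfrak{sl}_2$ on
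$\C^q$ whose weights are not all equal. Thus $A'$ is the raising operator of the
tensor product. Its nullity is the number of irreducible summands, which is the
sum of the multiplicities of the weights $0$ and $1$. By the first paragraph,
each of these is a fraction $O(\sqrt{q/m})$ of the dimension.
\end{proof}

\end{document}
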